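# A short proof of the black-box stability bound for constrained switching linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banse, Wang and Jungers gave a probabilistic upper bound on the constrained joint spectral radius of an unknown switching linear system, computed from independent, uniformly sampled transitions. We give a short, self-contained proof of it. The main step is one induction, whose base case is a union bound and whose inductive step is a linear dependence. No support-constraint theorem, optimality condition or chance-constrained estimate is used. As in the original argument, we need an upper bound on the number of edges of the automaton, and enough samples for the spherical caps in the statement to be defined. The proof halves the cap measure in the main theorem. It also yields the fully data-driven corollary, after correction of a misprinted constant with which that corollary is false.

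## I. Introduction

Cyber-physical systems often have to be certified from measurements alone. A standard test case is the *switching linear system*

$$x_{t+1}=A_{\sigma(t)}x_t, \tag{1}$$

in which the matrices $\mathbf\Sigma=\{A_1,\dots,A_m\}$ are unknown. When an automaton restricts the switching sequence, (1) is called a *constrained switching linear system* (CSLS). Its stability is decided by its *constrained joint spectral radius* (CJSR).

For arbitrary switching, data-driven stability guarantees were obtained by scenario optimization in [2], [3], and by sensitivity analysis in [4]. Banse, Wang and Jungers [1] carried the second approach over to CSLS. Their main theorem [1, Theorem 3.4] bounds the best contraction rate of multiple quadratic Lyapunov functions in terms of the solution of a sampled program. Together with an estimate of the largest norm of the modes [1, Theorem 3.5], it gives a computable bound on the CJSR [1, Corollary 3.1]. Bounds of a different form, which allow noise, appear in [5], [6].

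The proof in [1] relies on several earlier arguments. Helly's theorem and a continuity argument give a finite set of constraints attaining the optimal value [4, Lemma 1]. One of these is then discarded following [3, Theorem 2], which uses optimality conditions and Carathéodory's theorem. The sample is next perturbed so as to contain the remaining ones [4, Proposition 2]. The general treatment in [7] has the same steps of attainment and removal. Finally, the norm estimate passes through the distribution of a violation probability and the geometric analysis of [2, Theorem 15].

In this paper we do not look for the constraints that determine the optimum. We show that if the bound failed too often, the Lyapunov functions computed from the failing samples could be combined into one that beats the optimal rate. The norm estimate follows from a single singular vector.

Several ingredients are borrowed. The spherical caps, the union bound over them and the perturbation inequality come from [4], [1], and antipodal caps appear in [2]. Our inductive step is the homogeneous form of Radon's argument for Helly's theorem [8]. Starting it from a union bound follows the usual proof of the centerpoint theorem [9, Section 1.4]. The singular-vector argument goes back to Dixon [10]. Our contribution is to show that these elementary steps suffice.

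**Outline.** Section II fixes the notation. Section III contains the complete proofs and recovers the statements of [1]. Section IV evaluates the constants on an example. The Appendix, which the proofs do not use, justifies our reading of the hypotheses of [1] and the corrected constant. The deterministic lower bound of [1] is a separate result and is not treated here.

## II. Problem setting

### A. Constrained joint spectral radius

Let $\mathbf G(V,E)$ be an *automaton*, that is, a finite, strongly connected directed graph whose edges $(u,v,\sigma)$ carry labels $\sigma\in\{1,\dots,m\}$. The admissible switching sequences are those read along its paths. The state space is $\mathbb R^n$ with $n\ge2$, and $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm.

**Definition 2.1.** The CJSR is

$$\rho(\mathbf G,\mathbf\Sigma)=\lim_{t\to\infty}\max\|A_{\sigma(t-1)}\cdots A_{\sigma(0)}\|^{1/t},$$

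where the maximum runs over the paths of length $t$ in $\mathbf G$.

The CSLS is asymptotically stable exactly when $\rho(\mathbf G,\mathbf\Sigma)<1$ [11, Corollary 2.8].

### B. Multiple quadratic Lyapunov functions

The families $P=(P_u)_{u\in V}$ of symmetric $n\times n$ matrices form a vector space of dimension

$$D=|V|\,n(n+1)/2 .$$

Let $\mathbb S$ be the unit sphere of $\mathbb R^n$. We call the elements of $\Delta=\mathbb S\times E$ *constraints*, and we write $\|x\|_{P_u}=\sqrt{x^TP_ux}$.

**Definition 2.2.** A family $P$ of positive definite matrices *satisfies the constraint $(z,(u,v,\sigma))$ at rate $g\ge0$* if

$$\|A_\sigma z\|_{P_v}\le g\,\|z\|_{P_u}. \tag{2}$$

We denote by $\gamma^*(\Delta)$ the infimum of the rates at which some such family satisfies all constraints.

For fixed $g$, the square of (2) is a homogeneous linear inequality in $P$. It is therefore preserved under positive linear combinations and under limits.

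If $P$ satisfies all constraints at rate $g$, then chaining (2) along a path bounds every admissible product of length $t$ by a fixed multiple of $g^t$. Hence

$$\rho(\mathbf G,\mathbf\Sigma)\le\gamma^*(\Delta). \tag{3}$$

## III. Main results

### A. Data-driven formulation

The sample $\omega_N$ consists of $N\ge1$ constraints $(x_i,(u_i,v_i,\sigma_i))$ drawn independently and uniformly from $\Delta$. We observe $x_i$, $u_i$, $v_i$ and $y_i=A_{\sigma_i}x_i$. Throughout, $M$ is a known number with $M\ge|E|$. The choice made in [1] is $M=m|V|$.

Fix $C\ge1$ and consider the compact convex set

$$\mathcal K=\{P:\ I\preceq P_u\preceq CI\ \text{ for all }u\in V\}.$$

The sampled program of [1] is

$$\min_{\gamma\ge0,\ P\in\mathcal K}\gamma\qquad\text{s.t.}\quad \|y_i\|_{P_{v_i}}\le\gamma\|x_i\|_{P_{u_i}},\quad i=1,\dots,N. \tag{4}$$

From now on, $(\gamma,P)$ is any feasible point of (4), chosen as a measurable function of $\omega_N$. It may be an optimal solution, as in [1], but optimality is not used.

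**Definition 3.1.** For $\varepsilon\in[0,1/2]$, let $\delta(\varepsilon)\in[0,1]$ be such that, for $z\in\mathbb S$, the *spherical cap* $\{x\in\mathbb S:z^Tx\ge\delta(\varepsilon)\}$ has uniform probability $\varepsilon$. Put $d(\varepsilon)=\sqrt{2-2\delta(\varepsilon)}$. The sample *$\varepsilon$-covers* a constraint $(z,e)$ if it contains some $(x,e)$, on the same edge, with $|z^Tx|\ge\delta(\varepsilon)$.

The functions $\delta$ and $d$ are those of [1]. One draw covers a fixed constraint with probability $2\varepsilon/|E|$, so

$$\mathbb P[\,\omega_N\text{ does not }\varepsilon\text{-cover }(z,e)\,]\le(1-2\varepsilon/M)^N. \tag{5}$$

### B. Probabilistic upper bound on the CJSR

Let $\lambda^u_{\min}$ and $\lambda^u_{\max}$ be the extreme eigenvalues of $P_u$, and let $\mathcal A=\max_{(u,v,\sigma)\in E}\|A_\sigma\|$. For $a\ge0$, define

$$U(\varepsilon,a)=\gamma+\max_{(x,(u,v,\sigma))\in\omega_N}\left\{\sqrt{\frac{\lambda^u_{\max}}{\lambda^u_{\min}}}\;\gamma+\sqrt{\frac{\lambda^v_{\max}}{\lambda^u_{\min}}}\;a\right\}d(\varepsilon). \tag{6}$$

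This quantity is nondecreasing in both $\varepsilon$ and $a$.

**Proposition 3.1.** *For $\varepsilon\in[0,1/2]$, the family $P$ satisfies every $\varepsilon$-covered constraint at rate $U(\varepsilon,\mathcal A)$.*

*Proof.* Let $(x,e)\in\omega_N$ cover $(z,e)$, where $e=(u,v,\sigma)$. The inequality $\|A_\sigma x\|_{P_v}\le\gamma\|x\|_{P_u}$ does not depend on the sign of $x$, so we may assume that $\|z-x\|\le d(\varepsilon)$. Two applications of the triangle inequality give

$$\begin{aligned}\|A_\sigma z\|_{P_v}&\le\gamma\|x\|_{P_u}+\|A_\sigma(z-x)\|_{P_v}\\&\le\gamma\|z\|_{P_u}+\Big(\gamma\sqrt{\lambda^u_{\max}}+\mathcal A\sqrt{\lambda^v_{\max}}\Big)d(\varepsilon).\end{aligned}$$

The claim follows because $\|z\|_{P_u}\ge\sqrt{\lambda^u_{\min}}$ and the edge $e$ occurs in the sample. ∎

**Theorem 3.2.** *In the setting of Section III-A, let $\beta\in[0,1)$ and suppose that*

$$\varepsilon:=\frac M2\left(1-\sqrt[N]{\frac{1-\beta}{D}}\right)\le\frac12. \tag{7}$$

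*Then $\gamma^*(\Delta)\le U(\varepsilon,\mathcal A)$ with probability at least $\beta$.*

*Proof.* Write $U=U(\varepsilon,\mathcal A)$, and suppose that $\mathbb P[U<\gamma^*(\Delta)]>1-\beta$. By continuity of the measure, there is a number $g$ with $0\le g<\gamma^*(\Delta)$ and

$$\mathbb P[U\le g]>1-\beta. \tag{8}$$

We show by induction on $k$ that *any $k$ constraints $c_1,\dots,c_k$ are satisfied at rate $g$ by a common element of $\mathcal K$.*

Let $k\le D$. By (5) and (7), each $c_i$ is left uncovered with probability at most $(1-\beta)/D$. The probability that some $c_i$ is uncovered is thus at most $1-\beta$. By (8), there is a sample that covers all of them and has $U\le g$. By Proposition 3.1, its family $P$ is the required element.

Let $k>D$. By induction, for each $i$ there is $Q^i\in\mathcal K$ that satisfies every $c_j$ with $j\ne i$ at rate $g$. These $k$ families lie in a space of dimension $D$, so $\sum_i a_iQ^i=0$ for some coefficients that are not all zero. Both signs occur, since the matrices are positive definite. Scale the relation so that the positive coefficients sum to one, and put

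$$Q=\sum_{a_i>0}a_iQ^i=\sum_{a_i<0}|a_i|\,Q^i.$$

The first sum shows that $Q\in\mathcal K$. Each index $j$ is absent from at least one of the two sums. All terms of that sum satisfy $c_j$ at rate $g$, and hence so does $Q$. This completes the induction.

Each constraint defines a closed subset of the compact set $\mathcal K$, and we have shown that any finitely many of these subsets intersect. Some element of $\mathcal K$ therefore satisfies all constraints at rate $g$. This contradicts $g<\gamma^*(\Delta)$. ∎

**Remark 3.1.** Theorem 3.4 of [1] states that, for an optimal $(\gamma,P)$ and $N\ge D$, with probability at least $\beta$,

$$\gamma^*(\Delta)\le U\Big(\varepsilon_0,\max_{A\in\mathbf\Sigma}\|A\|\Big),\qquad \varepsilon_0=m|V|\left(1-\sqrt[N]{\frac{1-\beta}{D}}\right). \tag{9}$$

For $M=m|V|$ we have $\varepsilon=\varepsilon_0/2$, so (9) follows from Theorem 3.2 and the monotonicity of $U$. The two conditions used here are implicit in [1], and the Appendix shows that neither can be dropped.

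- The condition $|E|\le m|V|$ is used in [1] to give each edge probability at least $1/(m|V|)$. It holds for every deterministic automaton.
- Condition (7) reads $\varepsilon_0\le1$, which is the range of [1, Proposition 3.3]. The formula for $\delta$ in [1] is defined only up to $1/2$. If one sets $\delta=0$ beyond that point, as in [4, Remark 1], then (9) follows on the whole range $\varepsilon_0\le1$.

**Remark 3.2.** The proof never requires the value of a finite program to equal $\gamma^*(\Delta)$. For this reason, it is unaffected if the infimum $\gamma^*(\Delta)$ is not attained, or cannot be approached within $\mathcal K$. Homogeneity lets us use a linear dependence in place of an affine one. This gives $D$ rather than $D+1$ at once, so no constraint has to be discarded.

### C. Estimation of the maximal norm

The only unobserved quantity in $U(\varepsilon,\mathcal A)$ is $\mathcal A$. We compare it with $\eta=\max_i\|y_i\|$.

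**Theorem 3.3.** *In the setting of Section III-A, let $\beta'\in[0,1)$ and suppose that*

$$\varepsilon':=\frac M2\left(1-\sqrt[N]{1-\beta'}\right)<\frac12. \tag{10}$$

*Then $\mathcal A\le\eta/\delta(\varepsilon')$ with probability at least $\beta'$.*

*Proof.* Fix an edge $e=(u,v,\sigma)$ with $\|A_\sigma\|=\mathcal A$, and unit singular vectors $w,z$ with $A_\sigma^Tw=\mathcal Az$. By (5), with probability at least $\beta'$ the sample contains some $(x,e)$ with $|z^Tx|\ge\delta(\varepsilon')$. In that case

$$\eta\ge\|A_\sigma x\|\ge|w^TA_\sigma x|=\mathcal A\,|z^Tx|\ge\mathcal A\,\delta(\varepsilon').\qquad∎$$

For $M=m|V|$ this is [1, Theorem 3.5]. Condition (10) says only that the denominator is positive.

**Corollary 3.1.** *In the setting of Section III-A, let $\beta,\beta'\in[0,1)$ satisfy (7) and (10). Then, with probability at least $\beta+\beta'-1$,*

$$\rho(\mathbf G,\mathbf\Sigma)\le\gamma^*(\Delta)\le U\!\left(\varepsilon,\frac{\eta}{\delta(\varepsilon')}\right). \tag{11}$$

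*Proof.* The conclusions of Theorems 3.2 and 3.3 hold together with probability at least $\beta+\beta'-1$. Combine them with (3) and the monotonicity of $U$. ∎

**Remark 3.3.** For $M=m|V|$, (11) implies [1, Corollary 3.1] with one correction. The prefactor of $\varepsilon'$ is printed there as $m/2$, whereas [1, Theorem 3.5], from which the corollary is deduced, gives $m|V|/2$. Appendix C shows that the statement with $m/2$ is false.

## IV. Numerical example

The controller-failure example of [1] has $n=2$, $m=|V|=4$ and $|E|=9$, so $D=12$. In the plane, $\delta(\varepsilon)=\cos(\pi\varepsilon)$ and $d(\varepsilon)=2\sin(\pi\varepsilon/2)$. For $N=20000$ and $\beta=0.975$, the formulas give the following values.

| Bound | Cap measure | Factor $d$ in (6) |
|---|---|---|
| [1, Theorem 3.4] | $4.94\cdot10^{-3}$ | $0.0155$ |
| Theorem 3.2, $M=16$ | $2.47\cdot10^{-3}$ | $0.0078$ |
| Theorem 3.2, $M=9$ | $1.39\cdot10^{-3}$ | $0.0044$ |

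On this example, with the same data and the same prior knowledge, the margin added to $\gamma$ is about half that of [1].

## V. Conclusion

Under the hypotheses used in [1], we have derived its probabilistic upper bound from the triangle inequality, a union bound, a linear dependence and compactness. The norm estimate requires only one constraint to be covered. The argument applies to every feasible point of the sampled program and works with caps of half the original measure.

## Appendix

In the three examples below, $C$ is fixed, $\beta=\beta'=3/4$, and $(\gamma,P)$ is optimal for (4). Each has $\rho(\mathbf G,\mathbf\Sigma)=\gamma^*(\Delta)=\mathcal A=1$. We use the inequality $1-p^{1/N}\le\ln(1/p)/N$.

### A. The bound (9) can fail when $|E|>m|V|$

Let $n=m=2$, $A_1=0$ and $A_2=I$. Take $k\ge9$ nodes, all $k^2$ edges with label 1, and one loop with label 2. Let $N=\lceil k^{3/2}\rceil\ge D$.

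As $k\to\infty$, the loop with label 2 is missed with probability tending to one. In that case $\gamma=0$, and the right-hand side of (9) is at most $\sqrt C\,d(\varepsilon_0)$. This tends to zero, because $\varepsilon_0\le2k\ln(12k)/N$.

### B. The bound (9) can fail when $\varepsilon_0>1$

Adopt the convention $\delta=0$ beyond $1/2$, and let $C>2$. Let $n=2$, $A_1=I$ and $A_2=\dots=A_m=0$. Take two nodes $u,v$, the edges $(u,v,\sigma)$ for all $\sigma$, and the edge $(v,u,1)$. Let $N=D=6$.

As $m\to\infty$, we have $\varepsilon_0\to\infty$, and label 1 is missed with probability tending to one. In that case $\gamma=0$, $P_u=CI$, $P_v=I$ is optimal. For this solution the right-hand side of (9) is $\sqrt{2/C}<1$.

### C. The factor $|V|$ in $\varepsilon'$ cannot be omitted

Let $m=2$, $A_1=0$ and $A_2=zz^T$ with $z\in\mathbb S$. Take a directed cycle on $2^n$ nodes with label 1, and one loop with label 2. Let $N=n^22^n\ge D$. Then $|E|\le m|V|$, and $\varepsilon_0\le2\ln(4D)/n^2\to0$ as $n\to\infty$.

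We use two standard estimates [12, Lemmas 2.2 and 2.3]. The cap $\{x\in\mathbb S:z^Tx\ge t\}$ has measure at most $\exp(-nt^2/2)$ for $0\le t<1$, and at least $2^{-n}$ for $t=1/2$.

The first estimate gives $\mathbb P[\eta>t]\le2n^2\exp(-nt^2/2)$, so $\eta\to0$ in probability. With the printed prefactor $m/2$ we have $\varepsilon'\le(\ln4)/N\le2^{-n}$, so the second estimate gives $\delta(\varepsilon')\ge1/2$. Moreover $\gamma\le\eta$, because the identity matrices are feasible at rate $\eta$.

The printed upper bound $U(\varepsilon_0,\eta/\delta(\varepsilon'))$ is therefore at most $(1+3\sqrt{2C})\,\eta$. The probability that it is at least $\rho(\mathbf G,\mathbf\Sigma)=1$ tends to zero, whereas the claimed confidence is $1/2$.
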